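# A sharp dimension limit for two-stage interaction testing in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage testing for interactions, $p$ markers are screened for marginal association in $n$ individuals, and the Bonferroni correction counts only the pairs of selected markers. This is justified by the asymptotic independence of the stages for fixed $p$. We study how far the justification extends when $p$ grows, for independent bounded markers, under the full null hypothesis and without adjustment covariates. Consider the Cox model with untied events in a non-vanishing fraction of the sample. If $\log p=o(n^{1/3})$, the family wise error rate (FWER) is asymptotically controlled at every screening threshold. If $n^{1/3}\ll\log p\ll n^{1/2}$, there is a threshold at which the FWER tends to one, while correctly specified logistic, Poisson and normal linear models keep their level. The failure persists under Firth's correction, and even with exact second stage p-values, for which testing all pairs is valid for every $p$. The cause is a shift of the interaction statistic by a multiple of the product of the two screening statistics. In an explicit range of thresholds we derive the limiting FWER, $1-\exp(-\alpha\cosh\lambda)$ with $\lambda$ computable from the data, and give two corrections that restore the level.

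**Keywords:** epistasis, FWER, Cox model, canonical link, moderate deviations

## 1 Introduction

Let an outcome and $p$ genetic markers be observed for each of $n$ individuals, and suppose that we search for pairs of markers that interact. Kooperberg and LeBlanc (2008) proposed to test every marker for marginal association first, and to test for interaction only among the markers that pass. The multiplicity correction then counts only the pairs that were tested. Dai et al (2012) developed theory for the gene-environment version, in which one member of each pair is screened.

Jonker et al (2024) treated the version in which both members are screened. For independent markers under the full null hypothesis, they showed that the stages are asymptotically independent in the logistic, Poisson, linear and Cox models. They concluded that the family wise error rate (FWER) is controlled at any first stage level $\alpha_1$. To deal with inaccurate normal approximations at very small p-values, they suggested the correction of Firth (1993).

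These limits are taken with $p$ and $\alpha_1$ fixed. In a large scan, however, the procedure conditions on one rare event and needs the probability of another with a small *relative* error. Duan et al (2022) obtained estimates of this kind for a related procedure that controls the false discovery rate. They allow weakly dependent covariates and true effects, but require a canonical link and $p$ polynomial in $n$. For the Cox model, Dai et al (2012) and Kawaguchi et al (2022) discuss difficulties that arise when main effects are present. We know of no result that locates the dimension at which the stages cease to behave independently under the full null hypothesis.

In this paper we locate it, for independent bounded markers without adjustment covariates. The answer separates the Cox model from generalized linear models (GLMs) with a canonical link. Let $c$ and $t$ be the critical values of the two stages. If $c^4=o(n)$, $t^4(c+t)^2=o(n)$ and the number of selected markers diverges, then the FWER given the selected set is

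$$1-\exp\{-\alpha\cosh(\theta_n c^2t)\}+o(1).$$

The coefficient $\theta_n$ is negligible in correctly specified logistic, Poisson and normal linear models. In the Cox model, with untied events in a non-vanishing fraction of the sample, it is of exact order $n^{-1/2}$, whatever the censoring pattern. It follows that $\alpha_1$ may be chosen freely in that model if $\log p=o(n^{1/3})$, and that the order $n^{1/3}$ cannot be improved.

A hyperbolic cosine and the order $n^{1/3}$ also occur in Fan et al (2007), who studied many simultaneous $t$-tests. There the individual p-values are inaccurate, and better calibration extends the valid range. The failure found here is caused by dependence between the stages. It remains when every second stage p-value is exact.

Section 2 describes the procedure and gives the general results. Section 3 contains the lower bound for the Cox model. Section 4 gives two corrections and a numerical illustration, and Section 5 discusses the limitations. All proofs are in the appendices.

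## 2 Two-stage testing procedure

### 2.1 The two stages

Fix $\alpha\in(0,1)$ and let $\bar\Phi$ be the standard normal upper tail. GLMs contain an intercept. Wald statistics use the observed information, and are set to zero when undefined.

**Stage 1, screening.** For every marker $x_j$, fit the model with $x_j$ as the only covariate and compute its Wald statistic $T_j$. The selected set is $S=\{j:|T_j|\ge c\}$, where $2\bar\Phi(c)=\alpha_1$.

**Stage 2, verification.** Let $r=|S|$ and $K=r(r-1)/2$. For every pair in $S$, fit the model with covariates $x_j$, $x_k$ and $x_jx_k$, and compute the Wald statistic $T_{jk}$ of the product. Declare an interaction if $|T_{jk}|>t$, where $2\bar\Phi(t)=\alpha/K$.

We write $N$ for the number of declared interactions. Under the full null hypothesis the FWER is $P(N\ge1)$.

### 2.2 Assumptions

Let $B\ge1$ be a fixed constant. Apart from $B$ and $\alpha$, all quantities may depend on $n$.

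**Assumption 1 (markers).** The variables $x_{ij}$, $i\le n$, $j\le p$, are mutually independent and independent of the outcomes. For each $j$ they are identically distributed with positive variance, and $|x_{ij}-\mathbb E x_{ij}|\le B\,\mathrm{sd}(x_{ij})$.

This covers Hardy–Weinberg genotypes with minor allele frequencies bounded away from zero. The frequencies may differ between markers.

We condition on the outcomes throughout. They enter the results through three numbers per individual.

In a GLM, let $\ell_i(\eta)$ be the log likelihood of individual $i$ when the linear predictor equals the fitted null intercept plus $\eta$. Put

$$m_i=\ell_i'(0),\qquad h_i=-\ell_i''(0),\qquad g_i=-\ell_i'''(0).$$

In the linear model we standardize the outcomes to sample mean zero and mean square one, and take $\ell_i(\eta)=-(y_i-\eta)^2/2$. Its Wald statistics use the residual variance as usual.

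In the Cox model, let $\Delta_i$ be the event indicator and $H_i$ the Nelson–Aalen estimate of the cumulative hazard at the observed time of individual $i$. Put

$$m_i=\Delta_i-H_i,\qquad h_i=g_i=H_i.$$

**Assumption 2 (outcomes).** One of the following holds.

* *Cox model.* There are $d\ge n/B$ events, and no event time coincides with another observed time.
* *GLM.* The $\ell_i$ are concave and four times continuously differentiable. There are $e_i\ge1$ with $\sum e_i^6\le Bn$ such that the first four derivatives of $\ell_i$ are bounded in absolute value by $e_i$ on $[-1/B,1/B]$. Moreover, $\sum m_i^2\ge n/B$ and $|\sum(h_i-m_i^2)|\le\sqrt n\log n$.

The dependence between the stages is governed by

$$\theta_n=\frac{\sum_i(2m_ih_i+g_i-m_i^3)}{(\sum_i m_i^2)^{3/2}},\tag{1}$$

which is $O(n^{-1/2})$ under Assumption 2.

**Result 1 (The coefficient in GLMs).** *Let $\bar y$, $s_2$ and $s_3$ be the sample mean and the second and third central sample moments of the outcomes.*

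1. *For binary outcomes, let $\vartheta$ map the linear predictor to the log odds, with $\vartheta'>0$. Then $\theta_n=\vartheta''/\{\vartheta'^2\sqrt{n\bar y(1-\bar y)}\}$, evaluated at the fitted null intercept. For the logit link, $\theta_n=0$.*
2. *For Poisson regression with the log link, $\theta_n=(\bar y-s_3)/(\sqrt n\,s_2^{3/2})$. This is $O_P(1/n)$ for Poisson outcomes.*
3. *For linear regression, $\theta_n=-s_3/(\sqrt n\,s_2^{3/2})$. This is $O_P(1/n)$ for normal outcomes.*

The proof is in Appendix A. There we also check that Assumption 2 holds with probability tending to one for the usual outcome distributions. Limits of the FWER then carry over to random outcomes by bounded convergence.

### 2.3 Pairwise dependence between stages

We consider critical values $c,t\ge0$ with

$$c^4=o(n),\qquad t^4(c+t)^2=o(n).\tag{2}$$

For the procedure above, it suffices that $\log(1/\alpha_1)=o(\sqrt n)$ and $(\log r)^2\log(r/\alpha_1)=o(n)$. Define

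$$\lambda_n=\theta_nc^2t .$$

For $\sigma=\pm1$, let $A_j^\sigma$ be the event that $|T_j|\ge c$ and $T_j$ has sign $\sigma$. We count zero as positive.

**Theorem 1 (Pairwise dependence).** *Suppose that Assumptions 1 and 2 and condition (2) hold. For all signs $\sigma,\sigma',\tau$, uniformly in $j\ne k$,*

$$P\big(\tau T_{jk}>t\mid A_j^{\sigma'}\cap A_k^{\sigma}\big)=\bar\Phi(t)\,e^{-\tau\sigma\sigma'\lambda_n}\,(1+o(1)).$$

The proof is in Appendices B and C. After selection, the tails of $T_{jk}$ are those of a normal variable with variance one and mean about $-\theta_nT_jT_k$. This mean tends to zero under (2), so convergence in distribution does not detect it. Its effect on the tail can nevertheless be unbounded.

### 2.4 The family wise error rate

The first result is conditional on the selected set, so that $\lambda_n$ is known to the analyst.

**Theorem 2 (Conditional FWER).** *Suppose that Assumptions 1 and 2 hold. Condition on a selected set $S$ of size $r\ge2$ for which (2) holds. Then*

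$$\mathbb E(N\mid S)=\alpha\cosh(\lambda_n)(1+o(1)).$$

*If also $r\to\infty$, then*

$$P(N\ge1\mid S)=1-\exp(-\alpha\cosh\lambda_n)+o(1).\tag{3}$$

The second result is stated in terms of $p$ and $\alpha_1$.

**Theorem 3 (FWER of the whole procedure).** *Suppose that Assumptions 1 and 2 hold.*

1. *If $\log p=o(n^{1/3})$, then $\limsup P(N\ge1)\le\alpha$ for every sequence of levels $\alpha_1$.*
2. *Let $a=\log(1/\alpha_1)$ and $b=\log(p\alpha_1)$. If $b/(\sqrt a+\log^2n)\to\infty$ and $b^2\log p=o(n)$, then*
$$P(N\ge1)=1-\exp\{-\alpha\cosh(4\theta_na\sqrt b)\}+o(1).$$

Both theorems are proved in Appendix D.

## 3 Two-stage testing with the Cox proportional hazards model

In the Cox model the coefficient $\theta_n$ has a simple form. Under Assumption 2, no censoring pattern makes it negligible.

**Result 2 (The coefficient in the Cox model).** *Let $\bar H=d^{-1}\sum\Delta_iH_i$ be the average cumulative hazard at the event times. Under Assumption 2,*

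$$\theta_n=\frac{\bar H}{\sqrt d}+O\Big(\frac{\log^2n}{n^{3/2}}\Big),\qquad \frac d{2n}\le\bar H\le1 .$$

*Without censoring, $\bar H=1$.*

The proof is in Appendix A. It leads to the main result, which shows that the order $n^{1/3}$ in Theorem 3 cannot be improved.

**Theorem 4 (Lower bound).** *Suppose that Assumptions 1 and 2 hold, that $\log p/n^{1/3}\to\infty$ and that $\log p=o(n^{1/2})$. There is a sequence of levels $\alpha_1$, depending only on $n$ and $p$, with the following properties.*

1. *The FWER tends to one in the Cox model, and in every model in which $\sqrt n|\theta_n|$ stays away from zero.*
2. *The FWER tends to $1-e^{-\alpha}<\alpha$ in every model with $|\theta_n|\le n^{-2/3}$.*

The proof is in Appendix D. By Result 1, part 2 covers correctly specified logistic, Poisson and normal linear models. Part 1 also covers the complementary log-log link, and linear regression for a trait with non-zero skewness and a finite sixth moment.

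**Example.** Take independent genotypes with allele frequency $0.2$, and uncensored exponential survival times that are independent of them. For a constant $z>0$, let

$$\alpha_1=\exp(-n^{3/8}),\qquad p=\lceil\exp(n^{3/8}+z^2n^{1/4})\rceil .$$

By Theorem 3, the FWER of the Cox procedure tends to $1-\exp(-\alpha\cosh4z)$. This can be any number in $(1-e^{-\alpha},1)$. If the same survival times are dichotomized at a fixed time and analyzed by logistic regression, the limit is $1-e^{-\alpha}$.

There is an informal explanation, which the proofs do not use. Selecting two standardized markers $u,v$ with positive scores tilts their distribution, given a standard exponential survival time $y$, by the factor $\exp\{\beta(u+v)(1-y)\}$ with $\beta=c/\sqrt n$. Given the markers, the hazard is then about $1+\beta(u+v)$. This is additive on the hazard scale, so its logarithm contains the interaction $-\beta^2uv$. With a canonical link, the corresponding tilt is additive on the scale of the fitted model.

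One might hope to remove the failure with more accurate p-values. Define the *exact p-value* of a pair as $G_{jk}(|T_{jk}|)$, where $G_{jk}(x)=P(|T_{jk}|\ge x)$ is the true null tail given the outcomes. With these p-values, Bonferroni testing of all pairs controls the FWER for every $n$ and $p$.

**Theorem 5 (Better p-values do not help).** *Theorems 2, 3 and 4 remain true if stage 2 rejects when the exact p-value is at most $\alpha/K$. In the Cox model they also remain true if stage 2 uses the likelihood ratio test, or the Wald or likelihood ratio test based on Firth's penalized partial likelihood.*

The proof is in Appendix E.

## 4 Corrections and a numerical illustration

The level can be restored by changing either the statistic or the divisor.

**Theorem 6 (Two corrections).** *Suppose that the conditions of Theorem 2 hold and that $r\to\infty$.*

1. *If $T_{jk}$ is replaced by $T_{jk}+\theta_nT_jT_k$, then $P(N\ge1\mid S)\to1-e^{-\alpha}$.*
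2. *If $T_{jk}$ is kept and tested at level $\kappa\alpha/(K\cosh\lambda_n)$, with $\kappa>0$ fixed, then $P(N\ge1\mid S)\to1-e^{-\kappa\alpha}$.*

The proof is in Appendix E. The first correction requires no further model fits. The second shows that the number of tests to correct for is $K\cosh\lambda_n$. By monotonicity, any divisor of smaller order gives a conditional FWER tending to one.

Table 1 evaluates (3) for the uncensored Cox model, with $\alpha=0.05$ and $r=p\alpha_1$. The entries are values of the limit formula. They are neither simulation results nor finite sample bounds.

| $n$ | $p$ | $\alpha_1$ | $\lambda_n$ | formula (3) |
|---|---|---|---|---|
| 2000 | 3000 | 0.005 | 0.62 | 0.058 |
| 2000 | $10^6$ | $10^{-4}$ | 1.49 | 0.11 |
| 500 | $10^6$ | $10^{-4}$ | 2.99 | 0.39 |

*Table 1: The limit formula at three study sizes.*

The first row has the dimensions of a simulation in Jonker et al (2024), who estimated an FWER of 0.049 with light censoring. At that size the formula predicts an excess below 0.01. At genome-wide sizes it predicts a much larger one.

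## 5 Discussion

Our results do not contradict the theorems of Jonker et al (2024), which concern fixed $p$. They show that the guarantee for the Cox model extends to $\log p=o(n^{1/3})$, and fails beyond that order even for independent markers under the full null hypothesis. Within the range (2), and for diverging $r$, the Cox procedure has the same conditional limit as a procedure with independent stages exactly when $c^2t=o(\sqrt n)$.

The restriction to independent markers without adjustment covariates strengthens the lower bound, but it limits the positive results. We have not shown that the corrections are valid under linkage disequilibrium, with true main effects, or outside (2). In particular, we have not determined the largest dimension that canonical GLMs can tolerate.

## Appendix

Outline of the appendix:

- Appendix A: The coefficient $\theta_n$
- Appendix B: Second order expansion of the Wald statistic
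- Appendix C: Pairwise dependence between stages
- Appendix D: The FWER
- Appendix E: Other second stage tests

## Appendix A: The coefficient $\theta_n$

*Proof of Result 1.* For binary outcomes, $s_2=\bar y(1-\bar y)$ and $s_3=s_2(1-2\bar y)$. Differentiating $y_i\vartheta-\log(1+e^\vartheta)$ gives

$$m_i=(y_i-\bar y)\vartheta',\quad h_i=s_2\vartheta'^2-(y_i-\bar y)\vartheta'',\quad g_i=s_3\vartheta'^3+3s_2\vartheta'\vartheta''-(y_i-\bar y)\vartheta'''.$$

So the numerator of (1) is $ns_2\vartheta'\vartheta''$, and $\sum m_i^2=ns_2\vartheta'^2$. In the Poisson model, $m_i=y_i-\bar y$ and $h_i=g_i=\bar y$. In the linear model, $m_i$ is the standardized outcome, $h_i=1$ and $g_i=0$. The formulas follow, and the central limit theorem gives the two $O_P$ statements. ∎

Suppose that the outcomes are sampled from a fixed non-degenerate distribution. The sum $\sum(h_i-m_i^2)$ is zero in the binary and linear cases, and is $O_P(\sqrt n)$ for Poisson outcomes. Take $e_i$ proportional to $1+|y_i|$ and $B$ large. By the law of large numbers, Assumption 2 then holds with probability tending to one for the logit, probit and complementary log-log links, for Poisson outcomes, and for linear regression with a finite sixth moment.

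*Proof of Result 2.* From here on, individuals in the Cox model are numbered by decreasing observed time. The risk set of an event at $\nu$ is then $\{1,\dots,\nu\}$, and $H_i=\sum_{\nu\ge i}\Delta_\nu/\nu\le1+\log(n/i)$. With $H_{n+1}=0$, summation by parts gives $\sum_iH_i^l=\sum_\nu\nu(H_\nu^l-H_{\nu+1}^l)$. For $l=1,2,3$ this yields

$$\sum H_i=d,\qquad\sum H_i^2=2d\bar H-H_1,\qquad\sum H_i^3=3\sum\Delta_iH_i^2+O(\log^2n).$$

Hence

$$\sum m_i^2=d-H_1,\qquad\sum m_ih_i=H_1-d\bar H,\qquad\sum m_i^3=d-3d\bar H+O(\log^2n).$$

The numerator of (1) is therefore $d\bar H+O(\log^2n)$, which gives the formula. Next, $d\bar H\le\sum H_i=d$, with equality if there is no censoring. Finally, the $l$th event in time has $H_i\ge l/n$, so $\bar H\ge d/(2n)$. ∎

In the Cox model we put $e_i=2+\log(n/i)$. Then $\sum e_i^6=O(n)$, and the identities above give $\sum(h_i-m_i^2)=H_1=O(\log n)$.

## Appendix B: Second order expansion of the Wald statistic

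Products of vectors in $\mathbb R^n$ are taken coordinatewise. We write

$$\langle f\rangle=\frac1n\sum_if_i,\qquad\|f\|_*^2=\frac1n\sum_{\nu=1}^n\Big(\frac1\nu\sum_{i\le\nu}f_i\Big)^2 .$$

The constants $C$, $M$ and those in $O(\cdot)$ depend only on $B$, $\alpha$ and constants already fixed. Inequalities are asserted for large $n$. The arguments apply to arbitrary sequences satisfying the assumptions, so the estimates are uniform over outcomes, marker distributions and selected sets.

The test-statistics are unchanged by increasing affine transformations of the markers. We therefore standardize each marker to population mean zero and variance one. They are also unchanged if the linear predictor is divided by $\langle m^2\rangle^{1/2}$, a number bounded away from zero and infinity. After this rescaling, $|m_i|,|h_i|,|g_i|\le Ce_i$ and

$$\langle m\rangle=0,\quad\langle m^2\rangle=1,\quad\langle h\rangle=1+O\Big(\frac{\log n}{\sqrt n}\Big),\quad\theta_n=\frac{2\langle mh\rangle+\langle g\rangle-\langle m^3\rangle}{\sqrt n}.$$

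Define

$$s=t+\sqrt c+\log n,\quad w=c+s,\quad\rho=\frac w{\sqrt n},\quad\delta=\frac{s^2}{\sqrt n},\quad\varepsilon=w\delta=s^2\rho .$$

Condition (2) implies $\varepsilon\to0$. Since $w\le2s^2$, we also have

$$w\rho\le2\varepsilon,\qquad w^3/\sqrt n=o(s^2),\qquad\sqrt n\rho^3=o(\delta).\tag{4}$$

**Lemma 1.** *Consider the model with covariates $a_1,\dots,a_q\in\mathbb R^n$, where $q\le3$ and all entries are bounded. Put*

$$U_j=\langle ma_j\rangle,\qquad J_{jk}=\langle ha_ja_k\rangle-1_{\{j=k\}},\qquad G_{jkl}=\langle ga_ja_ka_l\rangle.$$

*Suppose that all $U_j$, $J_{jk}$, $\langle ha_j\rangle$ and $\|a_j\|_*$ are $O(\rho)$. Then the estimator exists, and the Wald statistic $T$ of $a_q$ satisfies*

$$\frac T{\sqrt n}=U_q\Big(1+\tfrac12J_{qq}+\tfrac12\sum_lG_{qql}U_l\Big)-\sum_lJ_{ql}U_l-\tfrac12\sum_{k,l}G_{qkl}U_kU_l+O(\rho^3).\tag{5}$$

*Proof.* Let $F(\beta)$ be the log (partial) likelihood divided by $n$, and let square brackets denote contraction of $G$ with vectors. We first show that, on any ball $|\beta|\le M\rho$,

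$$\nabla F(\beta)=U-(I+J)\beta-\tfrac12G[\beta,\beta]+O(\rho^3),\qquad-\nabla^2F(\beta)=I+J+G[\beta]+O(\rho^2).\tag{6}$$

In a GLM, include the intercept as $a_0=1$. Then $U_0=0$ and $J_{0j}=O(\rho)$, and (6) is Taylor's formula.

In the Cox model, $\nabla F(0)=U$. A derivative of $-F$ of order two or more is $n^{-1}$ times a sum over the events of joint cumulants of the rescaled covariates. Each cumulant is taken under the exponentially weighted distribution on the risk set. The derivatives of orders two to four are therefore bounded everywhere.

At $\beta=0$ the weights are uniform. Since $\sum_\nu\Delta_\nu\nu^{-1}\sum_{i\le\nu}f_i=\sum_iH_if_i$, replacing cumulants by raw moments gives exactly $I+J$ and $G$. A covariance differs from the raw moment by a product of two risk set means. A third cumulant differs from the raw moment by terms that contain at least one such mean. By the Cauchy–Schwarz inequality and $\|a_j\|_*=O(\rho)$, the total differences are $O(\rho^2)$ and $O(\rho)$, respectively. Taylor's formula again gives (6).

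For large $M$, (6) implies $F\le F(0)-\rho^2$ on the sphere $|\beta|=M\rho$. By concavity this also holds outside the sphere, so $F$ has a unique maximizer $\hat\beta$, and it lies inside. Solving $\nabla F(\hat\beta)=0$ gives

$$\hat\beta=U-JU-\tfrac12G[U,U]+O(\rho^3).$$

The $(q,q)$ entry of $\{-\nabla^2F(\hat\beta)\}^{-1}$ is $1-J_{qq}-\sum_lG_{qql}U_l+O(\rho^2)$. These two expansions give (5), in which terms with index zero vanish because $U_0=0$.

In the linear model the estimated residual variance is $1+O(\rho^2)$. It affects only the remainder in (5). ∎

## Appendix C: Pairwise dependence between stages

Let $v\in\mathbb R^n$ be a standardized marker, with first stage statistic $T$ and selection events $A^\sigma$. Write $\gamma=\mathbb Ev_1^3$. Fix the sign $\sigma$ and put

$$Z=\sqrt n\langle mv\rangle,\qquad L=\sigma Z-\tfrac c2\big(\langle hv^2\rangle-1\big).$$

The variable $L$ is a sum of independent terms, and it approximates $\sigma T$ near the threshold. Its tail probabilities are computed first, by Cramér's method of exponential tilting.

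**Lemma 2.** *Let $x=O(\delta)$ and $y=o(1)$.*

1. *We have $P(L>c+x)=P(L>c)(1+o(1))$ and $\log P(L>c)=-c^2/2+o(s^2)$.*
2. *Let $u$ be a fixed bounded vector for which $\langle m^2u^2\rangle-1$, $\langle m^2u\rangle$, $\langle mhu\rangle$ and $\langle m^3u\rangle$ are $O(\rho)$. Put $W=\sqrt n\langle muv\rangle$. Then*
$$P(L>c+x,\ \tau W>t+y)=P(L>c)\,\bar\Phi(t)\exp\{\sigma\tau ct\langle m^2u\rangle-ty\}(1+o(1)).$$

*Proof.* Let $\psi(\xi,\zeta)=\log\mathbb E\exp(\xi L+\zeta\tau W)$, with subscripts denoting partial derivatives. The $i$th random terms of $L$ and $W$ are bounded by $Ce_i/\sqrt n$. The third and fourth derivatives of $\psi$ are thus $O(n^{-1/2})$ and $O(n^{-1})$ everywhere. At the origin,

$$\psi_1=O(c\rho),\qquad\psi_2=0,\qquad\psi_{11}=1+O(\rho),\qquad\psi_{22}=1+O(\rho),$$

$$\psi_{12}=\sigma\tau\langle m^2u\rangle-\frac{\tau c\gamma\langle mhu\rangle}{2\sqrt n}=\sigma\tau\langle m^2u\rangle+O(\rho^2),$$

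$$\psi_{112}=\frac{\tau\gamma\langle m^3u\rangle}{\sqrt n}+O\Big(\frac cn\Big)=O\Big(\frac\rho{\sqrt n}\Big).$$

It follows that the Hessian is $I+O(\rho)$ on $[0,c]\times[0,t]$, that $\nabla\psi(c,t)=(c,t)+O(\varepsilon)$, and that $\psi_2(c,0)=\sigma\tau c\langle m^2u\rangle+O(w^3/n)$. Hence

$$\psi(c,t)-\psi(c,0)=t^2/2+\sigma\tau ct\langle m^2u\rangle+O(\varepsilon).\tag{7}$$

Let $P^*$ be the distribution tilted with parameter $(c,t)$. Put $X=L-c-x$ and $Y=\tau W-t-y$. The probability in part 2 equals

$$e^{\psi(c,t)-c(c+x)-t(t+y)}\;\mathbb E^*\big(e^{-cX-tY};\,X>0,Y>0\big).\tag{8}$$

Under $P^*$, the vector $(X,Y)$ has mean $o(1)$ and covariance $I+o(1)$. Its summands are independent, and their centered third absolute moments sum to $O(n^{-1/2})$. The multivariate Berry–Esseen theorem (Bentkus, 2005) bounds the normal approximation error on convex sets by a constant times the sum of the standardized third absolute moments. That error is thus $O(n^{-1/2})$.

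The expectation in (8) is the average of $P^*(0<X<E_1/c,\ 0<Y<E_2/t)$ over independent standard exponentials $E_1,E_2$, with $E/0=\infty$. So it is within $O(n^{-1/2})$ of its value under the approximating normal distribution. The density of that distribution differs from the standard one at a point $z$ by $o(1)e^{-|z|^2/4}$.

Let $R(c)=e^{c^2/2}\bar\Phi(c)$, which is of order $1/(1+c)$. Since $(1+c)(1+t)=o(\sqrt n)$, the expectation in (8) equals $R(c)R(t)(1+o(1))$.

The same argument in one dimension gives

$$P(L>c+x)=e^{\psi(c,0)-c^2-cx}R(c)(1+o(1)).$$

Here $cx=O(\varepsilon)$, $\psi(c,0)=c^2/2+O(c^2\rho)$ and $\log R(c)=O(\log n)$. With (4), this proves part 1. Part 2 now follows from (7) and (8). ∎

Next we describe a marker that has been selected. Fix a vector $z$ with entries bounded by $B$. Let $\mathcal F$ consist of the products of one of $m,h,g,m^2,mh,m^3$ with one of $1,z,z^2,z^3$.

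**Lemma 3.** *There are a constant $M$ and an event $\mathcal E$ with $P(\mathcal E)\le e^{-5s^2}P(L>c)$ such that, outside $\mathcal E$,*

$$L>c+M\delta\ \Longrightarrow\ A^\sigma\ \Longrightarrow\ L>c-M\delta.\tag{9}$$

*Outside $\mathcal E$, the inequality $L>c-M\delta$ also implies*

$$\langle f(v^l-\mathbb Ev_1^l)\rangle=O(\rho)\quad(f\in\mathcal F,\ l\le3),\qquad\|v\|_*+\|zv\|_*=O(\rho),\tag{10}$$

$$Z=\sigma c+O(s^2/w),\qquad T=\sigma c+O(s^2/w),\tag{11}$$

$$V=\sigma c\,\mathrm{Cov}(V,Z)+O(s).\tag{12}$$

*In (12), $V$ is any of the variables $\sqrt n\langle f(v^l-\mathbb Ev_1^l)\rangle$ with $f\in\{m^2,h,hz,hz^2\}$ and $l\in\{1,2\}$.*

*Proof.* We have $\langle f^2\rangle=O(1)$ for $f\in\mathcal F$. By Hoeffding's inequality, with a large enough constant in $O(\rho)$, each linear bound in (10) fails with probability at most $e^{-7w^2}$.

For the two norms we use the following consequence of Hsu et al (2012). If $\xi$ has independent centered coordinates bounded by $B'$, and $\Gamma$ is a matrix, then for $x>0$

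$$P\big(|\Gamma\xi|^2>B'^2\{2\,\mathrm{tr}(\Gamma^t\Gamma)+3\|\Gamma\|^2x\}\big)\le e^{-x}.$$

Let $\Gamma$ be the matrix of running averages. Then $\mathrm{tr}(\Gamma^t\Gamma)\le1+\log n$, and $\|\Gamma\|\le2$ by Hardy's inequality. Taking $x=7w^2$ shows that (10) as a whole fails with probability at most $Ce^{-7w^2}$.

When (10) holds, Lemma 1 with $q=1$ gives

$$T=Z-\tfrac12Z\big(\langle hv^2\rangle-1\big)+o(\delta).\tag{13}$$

Both $\sigma T$ and $L$ then differ from $\sigma Z$ by $O(w\rho)=o(s^2/w)$. Also $\delta=o(s^2/w)$. So, given (10) and for any fixed $M$, each of the three events in (9) implies

$$D=\{\sigma Z\ge c-s^2/w\}.$$

Let $V'=V-\mathrm{Cov}(V,Z)Z$. It is uncorrelated with $Z$, and its $i$th term is bounded by $Ce_i^2/\sqrt n$. Therefore

$$\log\mathbb E\exp(\xi\sigma Z+\zeta V')\le\xi^2/2+C\zeta^2+C(|\xi|+|\zeta|)^3/\sqrt n .$$

Markov's inequality with $(\xi,\zeta)=(c,\pm s)$, together with (4), gives

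$$P(D,\ |V'|>M_1s)\le2\exp\{-c^2/2-(M_1-C)s^2\}.$$

Now take $\zeta=0$ and $\xi=c+M_1s^2/w$, with $M_1\ge1$. Since $2cw+s^2\ge w^2$, we have $\xi^2\ge c^2+M_1s^2$. Hence

$$P(\sigma Z>c+M_1s^2/w)\le\exp\{-c^2/2-M_1s^2/2+o(s^2)\}.$$

Let $\mathcal E$ be the union of these finitely many events and the event that (10) fails. For large $M_1$, we get $P(\mathcal E)\le C\exp(-c^2/2-7s^2)$. Lemma 2 turns this into the stated bound.

On $D\setminus\mathcal E$, the bounds (10)–(12) hold, because $s^2/w\le s$. Substituting (11) in (13) gives $\sigma T=L+O(\rho s^2/w)=L+O(\delta)$. This proves (9) for a suitable $M$. ∎

Lemmas 2 and 3 together give

$$P(A^\sigma)=P(L>c)(1+o(1))=e^{-c^2/2+o(s^2)},\qquad P(\mathcal E\mid A^\sigma)\le2e^{-5s^2}.\tag{14}$$

*Proof of Theorem 1.* Let $u$ and $v$ be the standardized markers $j$ and $k$. Call a value of $u$ in $A_j^{\sigma'}$ *typical* if it lies outside the exceptional event of Lemma 3, applied to $u$ with $z=1$. Fix a typical $u$. It satisfies the hypothesis of Lemma 2, and (12) gives

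$$\sqrt n\langle m^2u\rangle=\sigma'c\langle m^3\rangle+O(s),\qquad\sqrt n\langle hu\rangle=\sigma'c\langle mh\rangle+O(s).\tag{15}$$

Apply Lemma 3 to $v$ with $z=u$, and suppose that $v\notin\mathcal E$ and $L>c-M\delta$. By (10) for both markers, Lemma 1 applies to $(a_1,a_2,a_3)=(u,v,uv)$, and

$$G_{311}=O(\rho),\qquad G_{322}=O(\rho),\qquad G_{312}=\langle g\rangle+O(\rho).$$

By (12), (15) and $c\rho=o(1)$,

$$\sqrt nJ_{31}=\sigma c\langle mhu^2\rangle+O(s)=\sigma c\langle mh\rangle+O(s),$$

$$\sqrt nJ_{32}=\sqrt n\langle hu\rangle+\sigma c\gamma\langle mhu\rangle+O(s)=\sigma'c\langle mh\rangle+O(s).$$

Further, $\sqrt nU_1=\sigma'c+O(s)$, $\sqrt nU_2=\sigma c+O(s)$ and $\sqrt nU_3=W$. The terms of (5) that contain $U_3$ sum to $U_3(1+O(\rho))$. Hence

$$T_{jk}=W(1+O(\rho))-\sigma\sigma'\,\frac{c^2(2\langle mh\rangle+\langle g\rangle)}{\sqrt n}+O(s\rho).\tag{16}$$

Put $y_0=\tau\sigma\sigma'c^2(2\langle mh\rangle+\langle g\rangle)/\sqrt n$, which is $o(1)$. By (9) and (16), outside $\mathcal E$ the event $A_k^\sigma\cap\{\tau T_{jk}>t\}$ lies between the two events

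$$\{L>c\pm M\delta,\ \ \tau W>t+y_0\pm Cs\rho\}.$$

Apply Lemma 2 to both. By (15) and $ts\rho\le\varepsilon$, the exponent in both cases is

$$\sigma\tau ct\langle m^2u\rangle-ty_0+o(1)=-\tau\sigma\sigma'\lambda_n+o(1).$$

Since $t\le s$ and $\lambda_n=o(s)$, we have $\bar\Phi(t)e^{-|\lambda_n|}\ge e^{-s^2}$. The contribution of $\mathcal E$ is therefore negligible. Dividing by $P(A_k^\sigma)$ gives, uniformly over typical $u$,

$$P(\tau T_{jk}>t\mid u,\,A_k^\sigma)=\bar\Phi(t)e^{-\tau\sigma\sigma'\lambda_n}(1+o(1)).\tag{17}$$

Averaging over $u$ and using (14) completes the proof. ∎

## Appendix D: The FWER

*Proof of Theorem 2.* Given the outcomes, $T_j$ depends on marker $j$ alone. So, given $S$, the selected markers are independent, and each is conditioned only on its own selection. All probabilities in this proof are conditional on $S$.

Let $I_{jk}$ indicate that the pair $\{j,k\}$ is declared significant, and put $\mu=\alpha\cosh\lambda_n$. Sum (17) over $\tau$ and average over $\sigma$. For every typical value $u$ of marker $j$, of either sign,

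$$P(I_{jk}=1\mid u)=(\mu/K)(1+o(1)).\tag{18}$$

Because $\alpha/K=2\bar\Phi(t)\ge e^{-s^2}$, a marker is atypical with probability $o(K^{-2})$. Hence $\mathbb EI_{jk}=(\mu/K)(1+o(1))$, which proves the first statement. For distinct $j,k,l$, the indicators $I_{jk}$ and $I_{jl}$ are independent given marker $j$. Thus $\mathbb EI_{jk}I_{jl}=O(\mu^2/K^2)$.

Each $I_{jk}$ is independent of the collection of indicators of the pairs disjoint from $\{j,k\}$. Write $\pi\sim\pi'$ if the pairs $\pi$ and $\pi'$ intersect. In this situation, Theorem 1 of Arratia et al (1989) gives

$$|P(N=0)-e^{-\mathbb EN}|\le\sum_{\pi\sim\pi'}\mathbb EI_\pi\,\mathbb EI_{\pi'}+\sum_{\pi\sim\pi',\,\pi\ne\pi'}\mathbb EI_\pi I_{\pi'}=O(\mu^2/r).$$

We have $\lambda_n=o(t)$ and $t^2=O(\log r)$, so $\mu^2/r\to0$ when $r\to\infty$. Finally, $\mathbb EN/\mu\to1$ implies $e^{-\mathbb EN}-e^{-\mu}\to0$. ∎

*Proof of Theorem 3.* Applying (14) with $t=0$ shows that, whenever $c^4=o(n)$,

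$$P(|T_j|\ge c)=\exp\{-c^2/2+o(c+\log^2n)\}.\tag{19}$$

For part 1, choose $c_0=o(n^{1/6})$ with $c_0^2/(\log p+\log^2n)\to\infty$. If $c\ge c_0$, then (19) at $c_0$ and the union bound show that $S$ is empty with probability tending to one. If $c<c_0$, then $c$ and $t$ are both $o(n^{1/6})$, uniformly in $2\le r\le p$. So (2) holds and $\lambda_n\to0$. Theorem 2 gives $P(N\ge1\mid S)\le\alpha+o(1)$, uniformly in $S$.

For part 2, note that $\log p=a+b$ and $c^2/2=a+O(1+\log(1+c))$. The conditions imply $a^2=o(n)$, so (19) applies and gives $\mathbb E|S|=e^{b(1+o(1))}$. Since $|S|$ is a sum of independent indicators, $|S|/\mathbb E|S|\to1$ in probability. Thus $t^2=4b(1+o(1))$ with probability tending to one. On this event (2) holds, $r\to\infty$, and

$$\lambda_n=4\theta_na\sqrt b\,(1+o(1))+o(1).$$

The function $x\mapsto\exp(-\alpha\cosh x)$ is continuous and vanishes at infinity. These errors therefore change (3) by $o(1)$ only. ∎

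*Proof of Theorem 4.* The conditions on $p$ allow us to choose $b$ with

$$\max\Big\{\sqrt{\log p},\ \frac n{\log^2p}\Big\}\ll b\ll\sqrt{\frac n{\log p}}.$$

The geometric mean of the two bounds is one such choice. Set $\alpha_1=e^b/p$. Since $b\ll n^{1/3}\ll\log p$, we have $a\sim\log p$, and the conditions of part 2 of Theorem 3 hold. Moreover, $\sqrt n\ll a\sqrt b\ll n^{2/3}$.

So $|\theta_n|a\sqrt b\to\infty$ if $\sqrt n|\theta_n|$ stays away from zero, which holds in the Cox model by Result 2. If $|\theta_n|\le n^{-2/3}$, then $\theta_na\sqrt b\to0$. ∎

## Appendix E: Other second stage tests

*Proof of Theorem 5.* Stage 1 is unchanged, so it suffices to prove Theorem 2 for the new tests.

*Exact p-values.* Theorem 1 with $c=0$ gives $P(|T_{jk}|>x)=2\bar\Phi(x)(1+o(1))$ for $0\le x=o(n^{1/6})$. For a small fixed $\kappa>0$, define $t_\pm$ by $2\bar\Phi(t_\pm)=(1\mp\kappa)\alpha/K$. For large $n$, the exact test rejects if $|T_{jk}|>t_+$, and does not reject if $|T_{jk}|\le t_-$. Its number of rejections thus lies between those of the Wald procedures at levels $(1-\kappa)\alpha$ and $(1+\kappa)\alpha$. Since $t_\pm-t=O(1)$ and $\theta_nc^2\to0$, we have $\theta_nc^2t_\pm=\lambda_n+o(1)$. Apply Theorem 2 to both procedures and let $\kappa\downarrow0$.

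*Likelihood ratio and Firth tests.* Work under the hypotheses of Lemma 1 with $q=3$. Let $\tilde F$ be either $F$ or the penalized criterion $F+(2n)^{-1}\log\det(-\nabla^2F)$.

The penalty is at most $C/n$ everywhere. On the ball $|\beta|\le M\rho$, the penalty and its first two derivatives are $O(1/n)$. Outside the ball we have $F\le F(0)-\rho^2$, and $n\rho^2\to\infty$. So the maximizer $\tilde\beta$ of $\tilde F$, and its maximizer $\tilde\beta^0$ subject to $\beta_3=0$, both lie inside the ball. There $\nabla^2\tilde F=-I+O(\rho)$, and hence $\tilde\beta=\hat\beta+O(1/n)$.

The first two coordinates of $\nabla\tilde F$ vanish at both maximizers. The first two coordinates of $\tilde\beta-\tilde\beta^0$ are therefore $O(\rho|\tilde\beta_3|)$, and

$$2n\{\tilde F(\tilde\beta)-\tilde F(\tilde\beta^0)\}=n\tilde\beta_3^2(1+O(\rho)).$$

Thus the signed root of the likelihood ratio statistic and the Wald statistic based on $\tilde\beta$ both equal $T_{jk}(1+O(\rho))+O(n^{-1/2})$. They satisfy (16), and the rest of the proof is unchanged. ∎

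*Proof of Theorem 6.* For part 1, (11) gives $\theta_nT_jT_k=\sigma\sigma'\theta_nc^2+O(\delta)$ wherever (16) was derived. Since $\delta\le s\rho$, adding this term replaces $y_0$ by $y_0-\tau\sigma\sigma'\theta_nc^2$. This cancels the exponent in (17), so (18) holds with $\mu=\alpha$.

For part 2, let $t'$ be the new critical value. The normal hazard rate at $x$ is at least $x$. Moreover, $t\to\infty$ and $\log\cosh\lambda_n\le|\theta_n|c^2t=o(t)$. Hence $t'-t=o(1)$ and $\theta_nc^2t'=\lambda_n+o(1)$. By (17) at $t'$, relation (18) holds with $\mu=\kappa\alpha$.

In both cases the Poisson approximation of Appendix D gives the stated limit. ∎
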